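# Linear spectral statistics and covariance testing under pure differential privacy at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for a large covariance matrix are commonly built from linear spectral statistics, which fluctuate on the scale $1/n$ when the dimension $d$ is proportional to the sample size $n$. Perturbing the eigenvalues one by one, as Sang, Zeng, Zhu and Zheng (2025) do, inflates this scale to $1/\sqrt n$. We show that the inflation is avoidable. We construct a polynomial-time mechanism that is $\varepsilon$-differentially private on all datasets. For sub-Gaussian populations and $n^{-1/2+\delta}\le\varepsilon\lesssim1$, it releases all smooth linear spectral statistics at once with error $O_p\{\sqrt{\log n}/(\varepsilon n^{3/2})\}$. This rate is optimal, including the logarithm. The released statistics obey the non-private central limit theorems under the null and under alternatives, and the resulting test detects local alternatives at rate $1/n$. Under the Gaussian null, and without limits on computation, the privacy error can be made negligible if and only if $\varepsilon\sqrt n\to\infty$.

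## 1 Introduction

Deciding whether a covariance matrix has a prescribed form is a basic task of multivariate analysis. In medical, genetic and financial studies it must often be done with about as many variables as subjects, and from records that have to remain confidential. Differential privacy (DP; Dwork et al., 2006) makes the second requirement precise. This paper determines its cost for statistics built from sample eigenvalues.

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be independent centered observations with covariance $\mathbf\Sigma$, where $y_n:=d/n\to y\in(0,\infty)$. Consider
$$H_0:\mathbf\Sigma=\mathbf I_d\quad\text{versus}\quad H_1:\mathbf\Sigma\ne\mathbf I_d.\tag{1.1}$$
Put $K=\min\{d,n\}$, and let $\lambda_1,\dots,\lambda_K$ be the $K$ largest eigenvalues of $\mathbf S=n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$. Many tests for (1.1) use a linear spectral statistic (LSS)
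$$L(g)=\frac1K\sum_{i=1}^Kg(\lambda_i).$$
The loss $x-\log x-1$ gives the corrected likelihood ratio test of Bai et al. (2009). Other choices are $(x-1)^2$ and $|x-1|$. For analytic $g$, the central limit theorem (CLT) for $L(g)$ has normalization $K$ (Bai and Silverstein, 2004), which makes such tests very sensitive.

Sang et al. (2025) privatize these three statistics by adding Laplace noise of constant scale to each eigenvalue. They prove CLTs with normalization $\sqrt K$ under the null and under alternatives, and obtain the detection rate $1/\sqrt n$. Their limiting variance comes entirely from the added noise, and their privacy guarantee holds with high probability over the sample.

We construct a different release $L^{\rm dp}$, with the following properties.

1. It is $\varepsilon$-DP for every pair of neighboring datasets and is computable in polynomial time (Theorem 2).
2. For an unknown $\mathbf\Sigma$ of bounded norm, $n^{-1/2+\delta}\le\varepsilon\lesssim 1$ and a constant $r=r(\delta)$,
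$$\sup_{\|g\|_{C^r}\le1}|L^{\rm dp}(g)-L(g)|=O_p\Big(\frac{\sqrt{\log n}}{\varepsilon n^{3/2}}\Big)\tag{1.2}$$
(Theorem 3). No $\varepsilon$-DP mechanism has a better rate (Theorem 7).
3. It satisfies the non-private CLTs, with normalization $K$ and unchanged limits (Theorem 4).
4. It yields an asymptotically distribution-free test with detection rate $1/n$, and a test with exactly the local power of the non-private test of Cai and Ma (2013) (Theorem 5).

We also treat the case $d/n\to\infty$, which Sang et al. leave open (Theorem 6), and locate the exact privacy level at which the error stops being negligible (Theorem 8).

### 1.1 Related work and discussion

Adding noise to each eigenvalue is a standard step in private covariance estimation (Amin et al., 2019). Brown et al. (2026) estimate individual population eigenvalues up to a multiplicative error. To our knowledge, Sang et al. (2025) give the only earlier limit theory for privatized LSS.

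The gain in (1.2) arises because all typical observations have nearly the same influence on the statistic. Canonne et al. (2020) and Narayanan (2022) exploit this for a quadratic statistic in mean testing, and we adopt Narayanan's view of a record as a row and column of the Gram matrix. Borgs et al. (2018) obtain a rate of the form (1.2) for the edge density of a random graph under node privacy. The general mechanisms of Linder et al. (2025) apply to any statistic that is stable under deletions, but in our setting they evaluate it on $n^{O(\varepsilon^{-1}\log n)}$ subsamples.

Our construction uses several known ideas. Musco et al. (2024) release a distribution through noisy Chebyshev moments. Tsfadia et al. (2022) filter records by pairwise conditions. Deleting both members of a conflicting pair is the greedy algorithm for vertex cover, and Aden-Ali et al. (2026) stabilize a greedy scan of pairs by randomizing it. Our loss is modeled on inverse sensitivity (Asi and Duchi, 2020), and our stability proof is a form of path coupling (Bubley and Dyer, 1997).

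The new difficulty is that, for spectral statistics, whether two records conflict depends on all the other records. We resolve it one polynomial degree at a time. Once the conflicts of degree below $q$ are removed, a deletion barely affects those of degree $q$ (Lemma 3).

### 1.2 Organization

Section 2 collects background. Section 3 presents the mechanism, the test, its power and the optimality results. Section 4 discusses limitations. Appendix A contains the proofs, and Appendix B states the standard inequalities they use.

## 2 Notation and preliminaries

### 2.1 Notation

The dataset $\mathbf X\in\mathbb R^{n\times d}$, $n\ge3$, has rows $\mathbf x_i^\top$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\Phi$ for the standard normal distribution function. Constants $c,C$ may change from line to line.

For $A\subseteq[n]=\{1,\dots,n\}$, put $D(A)=n-|A|$ and $A-l=A\setminus\{l\}$. The principal submatrix of $\mathbf W$ on $A$ is $\mathbf W_A$. The Chebyshev polynomials $\mathsf T_q$ and $\mathsf U_q$ satisfy
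$$\frac1{1-2ux+u^2}=\sum_{q\ge0}\mathsf U_q(x)u^q,\qquad-\log(1-2ux+u^2)=\sum_{q\ge1}\frac2q\mathsf T_q(x)u^q.\tag{2.1}$$
On $[-1,1]$ we have $|\mathsf T_q|\le1$ and $|\mathsf U_q|\le q+1$.

All series in $u$ are formal. For $f=\sum_jf_ju^j$, let $\|f\|_q=\sum_{j\le q}|f_j|$. This seminorm is submultiplicative. If $f$ and $g$ have no constant term, then
$$\|fgh\|_q\le\|f\|_{q-1}\|g\|_{q-1}\|h\|_{q-1},\tag{2.2}$$
since only coefficients of degree below $q$ contribute to the left side.

### 2.2 Review on differential privacy

Two datasets are *neighbors* if they differ in one row. The *sensitivity* of a real statistic is its largest change between neighbors.

**Definition 1.** A mechanism $\mathcal M$ is $\varepsilon$-DP if $\mathbb P\{\mathcal M(\mathbf X)\in B\}\le e^\varepsilon\,\mathbb P\{\mathcal M(\tilde{\mathbf X})\in B\}$ for all neighbors $\mathbf X,\tilde{\mathbf X}$ and all measurable $B$.

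**Lemma 1** (McSherry and Talwar, 2007; Dwork and Roth, 2014). *Privacy parameters add under composition and are preserved by post-processing. For datasets differing in $j$ rows, Definition 1 holds with $e^{j\varepsilon}$. Adding Laplace noise of scale $a/\varepsilon$ to a statistic of sensitivity $a$ is $\varepsilon$-DP. If finitely many statistics $V_t$ each have sensitivity at most $a$, then drawing $t$ with probability proportional to $e^{-\gamma V_t}$ is $2\gamma a$-DP.*

### 2.3 Preliminaries in random matrix theory

Let $F_y$ be the Marčenko–Pastur law, and define
$$\mu_0(g)=(1\vee y_n)\int_{t>0}g\,{\rm d}F_{y_n},\qquad\hat g(j)=\frac1\pi\int_0^\pi g(1+y+2\sqrt y\cos\theta)\cos(j\theta)\,{\rm d}\theta.$$
Let $\mathcal A_y$ be the class of real functions analytic near the interval $I_y=[\mathbf 1_{\{y<1\}}(1-\sqrt y)^2,(1+\sqrt y)^2]$.

**Lemma 2** (Bai and Silverstein, 2004; Pan and Zhou, 2008; formulas from Wang and Yao, 2013). *Let $\mathbf X$ have i.i.d. entries with mean $0$, variance $1$ and finite fourth moment $\nu_4$, and let $y_n\to y\in(0,\infty)$. Jointly for finitely many $g\in\mathcal A_y$, the variables $K\{L(g)-\mu_0(g)\}$ converge to a Gaussian vector with means and covariances*
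$$e(g)=\sum_{j\ge1}\hat g(2j)+(\nu_4-3)\hat g(2),\qquad v(f,g)=2\sum_{j\ge1}j\hat f(j)\hat g(j)+(\nu_4-3)\hat f(1)\hat g(1).$$

In this setting, every fixed neighborhood of $I_y$ contains $\lambda_1,\dots,\lambda_K$ with probability tending to one (Bai and Yin, 1993). We therefore identify each $g\in\mathcal A_y$ with a compactly supported $C^\infty$ function that agrees with it near $I_y$.

## 3 Privatized covariance matrix testing

The following assumptions are used for accuracy only.

**Assumption 1** (High dimensions). $y_n\to y\in(0,\infty)$.

**Assumption 2** (Sub-Gaussian data). $\mathbf x_i=\mathbf\Sigma^{1/2}\mathbf z_i$ with $\|\mathbf\Sigma\|\le c_0$. The coordinates of the $\mathbf z_i$ are i.i.d. copies of a fixed variable $z$ with $\mathbb Ez=0$, $\mathbb Ez^2=1$, $\mathbb Ez^4=\nu_4$ and $\mathbb Ee^{tz}\le e^{\sigma^2t^2/2}$ for all $t$.

Independence of the coordinates is also required by the random matrix results that Sang et al. invoke. Throughout, $\varepsilon=\varepsilon_n$ is bounded above and may tend to zero, and
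$$\rho_n:=\frac{\sqrt{\log n}}{\varepsilon\sqrt n}.$$

### 3.1 Sensitivity analysis and privacy guarantee

Fix tuning constants $M,C_0\ge1$. We work with the rescaled Gram matrix
$$\mathbf W=(\mathbf X\mathbf X^\top-a_n\mathbf I_n)/\beta_n,\qquad a_n=\beta_n=nM/2.\tag{3.1}$$
This subsection uses only that $\mathbf W$ is symmetric and that $W_{ij}$ depends on $\mathbf x_i$ and $\mathbf x_j$ alone.

Our aim is to release the moments $m_p={\rm Tr}\,\mathsf T_p(\mathbf W)$. For each degree $p\ge1$, set
$$\tau=C_0p^6\sqrt{\frac{\log n}n},\quad b=4p^2,\quad\eta=54b\tau,\quad\Delta=p\eta,\quad\gamma=\frac{\varepsilon\wedge1}{40p^2},\quad k=\Big\lceil\frac{5\log n}\gamma\Big\rceil.$$
Let $J$ be the largest $p$ for which
$$20k\eta\log n\le1,\tag{3.2}$$
with $J=0$ if there is none. Then $J^{10}\asymp\varepsilon\sqrt n/\log^{5/2}n$ whenever the right side diverges. Since $\eta\ge216/\sqrt n$, every $p\le J$ satisfies
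$$k\eta\le1,\qquad p\le1/\gamma\le k\le\sqrt n,\qquad n\ge216^2.\tag{3.3}$$

Fix $p\le J$. For $A\subseteq[n]$, let
$$R^A=(\mathbf I-2u\mathbf W_A+u^2\mathbf I)^{-1}=\sum_{q\ge0}\mathsf U_q(\mathbf W_A)u^q.$$
The *conflict score* of distinct $i,j\in A$ at degree $q$ is
$$\psi_q(i,j;A)=\max\Big\{\frac{\|R^A_{ij}\|_q}\tau,\ \frac{\|R^A_{ii}-R^A_{jj}\|_q}\tau,\ \frac{\|1/R^A_{ii}\|_q}b,\ \frac{\|1/R^A_{jj}\|_q}b\Big\}.$$

**The filter.** Start from $A=[n]$. Visit the triples $(q,i,j)$ with $1\le q\le p$ and $i<j$ in lexicographic order. If $i$ and $j$ both belong to the current set $A$, delete both with probability
$$\min\{1,\ n^{5(\psi_q(i,j;A)-2)}\}.$$
Call the final set $A_*$.

We compensate for each deleted record by the average influence of the survivors. Put
$$m(A)={\rm Tr}\,\mathsf T_p(\mathbf W_A),\qquad\phi_i(A)=m(A)-m(A-i),\qquad\hat m(A)=m(A)+D(A)\bar\phi(A),$$
where $\bar\phi(A)$ is the mean of $\phi_i(A)$ over $i\in A$. A candidate value $t$ for $m_p$ has loss and expected loss
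$$\ell_t(A)=\min\Big\{k,\ D(A)+\frac{|\hat m(A)-t|}\Delta\Big\},\qquad V_t(\mathbf X)=\mathbb E\,\ell_t(A_*).$$
Here $\ell_t(\emptyset)=k$, and the expectation is over the filter only.

**Theorem 1** (Sensitivity). *For every $p\le J$ and $t\in\mathbb R$, the statistic $V_t$ has sensitivity at most $8$ on $\mathbb R^{n\times d}$.*

**Algorithm 1** (Privatized spectral moments). For $p=1,\dots,J$:

1. Run the filter $n^2$ times independently.
2. For each $t\in\mathcal G=\Delta\mathbb Z\cap[-n,n]$, let $\widehat V_t$ be the average of $\ell_t(A_*)$ over these runs.
3. Release $\tilde m_p=t\in\mathcal G$ with probability proportional to $\exp(-\gamma\widehat V_t)$.

**Theorem 2** (Privacy). *For all $M,C_0\ge1$, Algorithm 1 is $\varepsilon$-DP. It uses a number of arithmetic operations and random draws polynomial in $n$ and $d$.*

### 3.2 Privatized statistics and testing procedure

Expand a function $g$ on $[0,M]$ as $g(x)=\sum_{p\ge0}c_p(g)\mathsf T_p(2x/M-1)$, and let $g^{[J]}$ be the partial sum up to degree $J$. We have $m_p=\sum_{i\le K}\mathsf T_p(2\lambda_i/M-1)+(n-K)(-1)^p$, so we define
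$$L^{\rm dp}(g)=c_0(g)+\frac1K\sum_{p=1}^Jc_p(g)\{\tilde m_p-(n-K)(-1)^p\}.$$
One run of Algorithm 1 thus serves every $g$. From now on, $M$ and then $C_0$ are taken sufficiently large in terms of $\sigma$, $y$ and the bound on $\|\mathbf\Sigma\|$.

**Theorem 3** (Accuracy). *Suppose Assumptions 1–2 hold.*

*(i) On an event that is determined by $\mathbf X$ and has probability tending to one,*
$$\mathbb E\big(|\tilde m_p-m_p|\,\big|\,\mathbf X\big)\le Cp^{11}\rho_n\quad\text{for all }p\le J.\tag{3.4}$$

*(ii) If $\varepsilon\ge n^{-1/2+\delta}$ for a fixed $\delta\in(0,1/2]$, and $r\ge1+17/\delta$ is an integer, then*
$$\sup_{\|g\|_{C^r[0,M]}\le1}K|L^{\rm dp}(g)-L(g)|=O_p(\rho_n).$$

*(iii) Let $\varepsilon$ be as in (ii), and let $g$ be Lipschitz with $g'$ of bounded variation. Suppose that deterministic distribution functions $G_n$ on $[0,M]$ satisfy*
$$\sup_t\big|\#\{i\le K:\lambda_i\le t\}-KG_n(t)\big|=O_p(n^\xi)\quad\text{for every }\xi>0.\tag{3.5}$$
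*Then*
$$K\Big\{L^{\rm dp}(g)-\int g^{[J]}{\rm d}G_n\Big\}=K\Big\{L(g)-\int g\,{\rm d}G_n\Big\}+o_p(1).$$

**Remark 1.** Parts (i) and (ii) require neither a limiting spectrum for $\mathbf\Sigma$ nor regular spectral edges. Part (iii) covers the loss $|x-1|$. Its hypothesis (3.5) is eigenvalue rigidity, which holds for example under $H_0$ with $y\ne1$ (Pillai and Yin, 2014).

**Theorem 4** (Asymptotic null and alternative distributions). *Suppose Assumptions 1–2 hold and $\varepsilon\ge n^{-1/2+\delta}$ for some $\delta>0$.*

*(i) Under $H_0$, jointly for finitely many $g\in\mathcal A_y$, the variables $K\{L^{\rm dp}(g)-\mu_0(g)\}$ converge to the Gaussian vector of Lemma 2.*

*(ii) Under any sequence of covariance matrices, let $\mathbf g$ be a finite vector of $C^\infty$ functions and let $\boldsymbol\mu_n$ be deterministic. If $K\{L(\mathbf g)-\boldsymbol\mu_n\}$ converges in distribution, then $K\{L^{\rm dp}(\mathbf g)-\boldsymbol\mu_n\}$ has the same limit.*

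The null limit involves $\nu_4$. To obtain a distribution-free test, we also use the diagonal part $\mathbf W_\circ$ of $\mathbf W$. Consider
$$\begin{aligned}{\rm Tr}\,\mathbf S&=a_n+\frac{\beta_n}n{\rm Tr}\,\mathbf W,\\ \hat v&:=\frac1{n^2}\sum_i(\|\mathbf x_i\|^2-{\rm Tr}\,\mathbf S)^2=\frac{\beta_n^2}{n^2}\Big\{{\rm Tr}\,\mathbf W_\circ^2-\frac{({\rm Tr}\,\mathbf W)^2}n\Big\},\\ Q&:=\frac{\sum_{i\ne j}(\mathbf x_i^\top\mathbf x_j)^2}{n(n-1)}-2{\rm Tr}\,\mathbf S+d=\frac{\beta_n^2({\rm Tr}\,\mathbf W^2-{\rm Tr}\,\mathbf W_\circ^2)}{n(n-1)}-2{\rm Tr}\,\mathbf S+d.\end{aligned}\tag{3.6}$$
Here $Q$ is the unbiased estimator of $\|\mathbf\Sigma-\mathbf I_d\|_F^2$ used by Cai and Ma (2013), following Chen et al. (2010).

**Algorithm 2** (Privatized test at level $\alpha$).

1. Apply Algorithm 1 to $\mathbf W$ and to $\mathbf W_\circ$, with budget $\varepsilon/2$ each.
2. Using $\mathsf T_1(x)=x$ and $\mathsf T_2(x)=2x^2-1$, substitute the released moments into (3.6). Call the results $\tilde\omega$, $\tilde v$ and $\widetilde Q$.
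3. Put $T_1^{\rm dp}=(\tilde\omega-d)/|\tilde v|^{1/2}$ and $T_2^{\rm dp}=\widetilde Q/(2y_n)$.
4. Reject $H_0$ if $\max\{|T_1^{\rm dp}|,T_2^{\rm dp}\}>z_\alpha$, where $\{2\Phi(z_\alpha)-1\}\Phi(z_\alpha)=1-\alpha$.

This test is $\varepsilon$-DP by Theorem 2 and Lemma 1.

### 3.3 Power study

Write $\mathbf E=\mathbf\Sigma-\mathbf I_d$.

**Theorem 5** (Size and power). *Suppose Assumptions 1–2 hold, $\nu_4>1$ and $\varepsilon\sqrt n/\log^{5/2}n\to\infty$. If ${\rm Tr}\,\mathbf E\to h_1$ and $\|\mathbf E\|_F^2\to h_2$ with finite limits, then*
$$\begin{pmatrix}T_1^{\rm dp}\\T_2^{\rm dp}\end{pmatrix}\xrightarrow{D}\mathcal N_2\left(\begin{pmatrix}h_1/\sqrt{y(\nu_4-1)}\\h_2/(2y)\end{pmatrix},\ \mathbf I_2\right).$$
*In particular, Algorithm 2 has asymptotic size $\alpha$. Its power tends to one whenever $|{\rm Tr}\,\mathbf E|+\|\mathbf E\|_F^2\to\infty$. The limit of $T_2^{\rm dp}$ also holds when $\nu_4=1$.*

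The test therefore detects any change of order larger than $1/n$ in the first two moments of the population spectrum. For $\mathbf\Sigma=(1+\vartheta)\mathbf I_d$, it is consistent when $|\vartheta|\gg1/n$, compared with the rate $1/\sqrt n$ of Sang et al. For Gaussian data no test, private or not, does better, since the Kullback–Leibler divergence from the null is of order $nd\vartheta^2$.

The one-sided test based on $T_2^{\rm dp}$ alone has limiting power $\Phi\{h_2/(2y)-\Phi^{-1}(1-\alpha)\}$. This equals the power of the non-private test that Cai and Ma (2013) prove to be minimax rate optimal in Frobenius norm.

A change of scaling handles much larger dimensions.

**Theorem 6** (The case $d/n\to\infty$). *Suppose Assumption 2 holds, $y_n\to\infty$ and $|{\rm Tr}\,\mathbf E|\le\sqrt{nd}$. In (3.1), take $a_n=d$ and $\beta_n=M\sqrt{nd}$, with $M,C_0$ large constants. Then Theorems 1–2 and the bound (3.4) remain valid. If in addition the data are Gaussian, $\varepsilon\sqrt n/\log^{5/2}n\to\infty$ and $\|\mathbf E\|_F^2/y_n\to h\in[0,\infty)$, then $T_2^{\rm dp}\xrightarrow{D}\mathcal N(h/2,1)$.*

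### 3.4 Optimality

In this subsection, Assumption 1 holds and $\mathbf x_i\sim\mathcal N(\mathbf 0,\mathbf I_d)$.

**Theorem 7** (Lower bound). *Let $\kappa=\lceil1/\varepsilon\rceil$ satisfy $16\kappa^2\le n$. There is $c=c(y)>0$ such that, for all large $n$, every $\varepsilon$-DP mechanism $\mathcal M$ satisfies*
$$\mathbb P\left\{|\mathcal M(\mathbf X)-{\rm Tr}\,\mathbf S|\ge c\,\kappa\sqrt{\frac{\log\{n/(4\kappa^2)\}}n}\right\}\ge\frac{e^{-1-\varepsilon}}8.$$

For $\varepsilon\ge n^{-1/2+\delta}$, this threshold has order $\rho_n$. Since ${\rm Tr}\,\mathbf S=KL(g)$ for $g(x)=x$, the rate in Theorem 3(ii) is optimal.

**Theorem 8** (Exact privacy threshold). *Let $g\in C^2(\mathbb R)$ have compact support. There is an $\varepsilon$-DP mechanism, not claimed to be efficient, with*
$$\mathcal M(\mathbf X)-KL(g)=O_p\Big(\frac{\sqrt{\log(e+n\varepsilon^2)}}{\varepsilon\sqrt n}\Big).$$
*If $K\{L(g)-\mu_0(g)\}$ has a nondegenerate Gaussian limit, then $\varepsilon$-DP mechanisms with $\mathcal M(\mathbf X)-KL(g)=o_p(1)$ exist if and only if $\varepsilon\sqrt n\to\infty$.*

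## 4 Concluding remarks

Pure differential privacy leaves the first-order theory of linear spectral statistics intact, for privacy budgets almost as small as $n^{-1/2}$.

The results have three limitations. First, they are asymptotic. Condition (3.2) requires a very large $n$ with our unoptimized constants, and we make no claim about moderate samples. Second, accuracy requires upper bounds on $\sigma$ and $\|\mathbf\Sigma\|$, although privacy does not. Third, the logarithmic loss at $y=1$ is not covered, because the eigenvalues then approach its singularity. Algorithm 2 has no restriction on $y$. It remains open whether the threshold of Theorem 8 can be reached in polynomial time without the factor $\log^{5/2}n$.

## A Proof of main results

### A.1 Proof of Theorem 1

Fix $p\le J$ and an arbitrary dataset. Call $A$ *$q$-regular* if $\psi_q(i,j;A)\le3$ for all distinct $i,j\in A$. Every set is $0$-regular, because $R^A$ has constant term $\mathbf I$. We begin with two deterministic lemmas.

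**Lemma 3.** *If $A$ is $(q-1)$-regular and $i,j,l\in A$ are distinct, then for all $q'\le q$,*
$$|\psi_{q'}(i,j;A-l)-\psi_{q'}(i,j;A)|\le\eta.$$

*Proof.* Write $R=R^A$. Block inversion gives
$$R^{A-l}_{ij}=R_{ij}-R_{il}R_{lj}/R_{ll},$$
and this also holds for $i=j$. Off-diagonal entries of $R$ have no constant term. By (2.2), the correction has $\|\cdot\|_q$ at most $27b\tau^2=\eta\tau/2$. This controls the first two entries of the score.

For the other two, write
$$R^{A-l}_{ii}=R_{ii}(1-\chi),\qquad\chi=\frac{R_{il}^2}{R_{ii}R_{ll}},\qquad\|\chi\|_q\le81b^2\tau^2=\frac{\eta^2}{36}.\tag{A.1}$$
Since $\eta\le1$, the geometric series gives $\|1/(1-\chi)\|_q\le2$. By (2.2) again,
$$\Big\|\frac1{R^{A-l}_{ii}}-\frac1{R_{ii}}\Big\|_q=\Big\|\frac{R_{il}^2}{R_{ii}^2R_{ll}(1-\chi)}\Big\|_q\le486b^3\tau^2=\frac{b\eta^2}6\le b\eta.$$
The same holds for $j$. Finally, $\|\cdot\|_{q'}\le\|\cdot\|_q$. ∎

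**Lemma 4.** *If $A$ is $p$-regular, $D(A)<k$ and $l\in A$, then $|\hat m(A)-\hat m(A-l)|\le\Delta$.*

*Proof.* By Cramer's rule and (2.1), $\phi_i(A)$ is $p/2$ times the coefficient of $u^p$ in $\log R^A_{ii}$. If $f$ has no constant term and $\|f\|_p\le1/2$, then $\|\log(1+f)\|_p\le2\|f\|_p$.

Apply this to $f=(R^A_{ii}-R^A_{jj})/R^A_{jj}$, for which $\|f\|_p\le9b\tau=\eta/6$, and to $f=-\chi$ from (A.1). We obtain
$$|\phi_i(A)-\phi_j(A)|\le\frac{p\eta}6,\qquad|\phi_i(A)-\phi_i(A-l)|\le\frac{p\eta^2}{36}\quad(i\ne l).$$
Consequently,
$$|\bar\phi(A)-\bar\phi(A-l)|\le\frac{p\eta}{6(|A|-1)}+\frac{p\eta^2}{36}.$$
With $D=D(A)$, we have
$$\hat m(A)-\hat m(A-l)=\phi_l(A)-\bar\phi(A)+(D+1)\{\bar\phi(A)-\bar\phi(A-l)\}.$$
By (3.3), $D+1\le k\le\min\{|A|-1,1/\eta\}$. The absolute value of the last display is thus at most $p\eta(1/6+1/6+1/36)\le\Delta$. ∎

*Proof of Theorem 1.* Number the steps of the filter $1,\dots,s_*$.

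**Step 1: an invariant.** Call $A$ *$s$-admissible* if either $D(A)\ge k$, or every triple $(q,i,j)$ among the first $s$ steps with $i,j\in A$ satisfies
$$\psi_q(i,j;A)\le2+\eta D(A).$$
This notion has three properties.

(a) If $A$ is $s$-admissible with $D(A)<k$, and step $s$ or step $s+1$ has degree $q$, then $A$ is $(q-1)$-regular. Indeed, all triples of degree $q-1$ have been visited, and $2+\eta k\le3$.

(b) Subsets of $s$-admissible sets are $s$-admissible. By (a) and Lemma 3, one deletion raises each relevant score by at most $\eta$, and it raises the permitted bound by $\eta$.

(c) Let step $s+1$ be $(q,i,j)$, and let $A$ be $s$-admissible. If $\{i,j\}\not\subseteq A$, or if the deletion probability at $A$ is below one, then $A$ is $(s+1)$-admissible. In the second case the score is below $2$.

**Step 2: backward induction.** Let $V^s(A)$ be the expected final value of $\ell_t$ when steps $s+1,\dots,s_*$ are run from $A$. Put $w(D)=(4-2D/k)\vee0$. We claim that
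$$|V^s(A)-V^s(A-l)|\le w(D(A))\quad\text{for all $s$-admissible $A$ and all }l\in A.\tag{A.2}$$
If $D:=D(A)\ge k$, both terms equal $k$. Assume therefore that $D<k$. For $s=s_*$, the set $A$ is $p$-regular, and Lemma 4 bounds the difference by $2\le w(D)$.

Now suppose that (A.2) holds at $s+1$. Write $V=V^{s+1}$, and let step $s+1$ be $(q,i,j)$. If $\{i,j\}\not\subseteq A$, neither set changes at this step, and the claim follows from (c). Otherwise, let $\pi$ be the deletion probability at $A$.

*Case 1: $l\in\{i,j\}$, say $l=i$.* The step does not affect $A-i$, so
$$V^s(A)-V^s(A-i)=(1-\pi)\{V(A)-V(A-i)\}+\pi\{V(A-i-j)-V(A-i)\}.$$
By (b) and (c), $A-i$ is $(s+1)$-admissible, and so is $A$ when $\pi<1$. The absolute value is at most $(1-\pi)w(D)+\pi w(D+1)\le w(D)$.

*Case 2: $l\notin\{i,j\}$.* Let $\pi'$ be the deletion probability at $A-l$. By (a), Lemma 3 and (3.2),
$$|\pi'-\pi|\le(n^{5\eta}-1)\pi\le(e^{1/(4k)}-1)\pi\le\frac\pi{2k}.$$
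With $B=A\setminus\{i,j\}$, we have
$$\begin{aligned}V^s(A)-V^s(A-l)={}&(1-\pi)\{V(A)-V(A-l)\}+\pi\{V(B)-V(B-l)\}\\&+(\pi'-\pi)\{V(A-l)-V(B-l)\}.\end{aligned}$$
The set $B$ is $(s+1)$-admissible, and so is $A$ when $\pi<1$. If $\pi\ne\pi'$, one of them is below one, so $A-l$ is $(s+1)$-admissible by (b) and (c). Two applications of the induction hypothesis then bound the last bracket by $8$. The absolute value of the whole expression is at most
$$(1-\pi)w(D)+\pi\Big\{w(D)-\frac4k\Big\}+\frac{8\pi}{2k}=w(D).$$
This proves (A.2).

**Step 3: conclusion.** Suppose that $\mathbf X$ and $\tilde{\mathbf X}$ differ in row $l$. The number $V^0([n]-l)$ is the same for both datasets. By (A.2) with $s=0$, it is within $4$ of both $V_t(\mathbf X)$ and $V_t(\tilde{\mathbf X})$. ∎

### A.2 Proof of Theorem 2

Fix $p\le J$. Let $P(t)\propto e^{-\gamma V_t}$ on $\mathcal G$, and let $\widehat P$ be the law of $\tilde m_p$ given the data. By Theorem 1 and Lemma 1, sampling from $P$ is $16\gamma$-DP.

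We have $|\mathcal G|\le n^2$ and $0\le\ell_t\le k\le\sqrt n$. By Hoeffding's inequality, $\max_t|\widehat V_t-V_t|\le1$ except with probability at most $\zeta=2n^2e^{-2n}$. On this event, the sampling probabilities are within a factor $e^{2\gamma}$ of $P$. They are always within a factor $e^{2\gamma k}$ of $P$. By (3.3),
$$\zeta e^{2\gamma k}\le2n^2e^{-n}\le\frac1{2n}\le\frac\gamma2.$$
Hence, for every dataset and every $t\in\mathcal G$,
$$e^{-3\gamma}\le(1-\zeta)e^{-2\gamma}\le\frac{\widehat P(t)}{P(t)}\le e^{2\gamma}+\zeta e^{2\gamma k}\le e^{3\gamma}.\tag{A.3}$$
Thus $\tilde m_p$ is $22\gamma$-DP. The total budget is at most $\frac{22}{40}\varepsilon\sum_pp^{-2}<\varepsilon$.

There are $Jn^2\le n^3$ runs of the filter, each with at most $n^3$ steps. Each score and each $\hat m(A)$ is computed in polynomial time by the Chebyshev recurrences and division of truncated series. ∎

### A.3 Proofs of Theorems 3 and 4

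We first show that typical data have no conflicts.

**Lemma 5.** *In the setting of Theorem 3 or Theorem 6, with probability tending to one, $\|\mathbf W\|\le1$ and $\psi_p(i,j;[n])\le1$ for all $p\le J$ and $i\ne j$. The same holds with $\mathbf W_\circ$ in place of $\mathbf W$.*

*Proof.* For a fixed unit vector $\mathbf v\in\mathbb R^n$, the vector $\sum_iv_i\mathbf z_i$ has independent standardized sub-Gaussian coordinates. By Lemma 6,
$$|\mathbf v^\top\mathbf X\mathbf X^\top\mathbf v-{\rm Tr}\,\mathbf\Sigma|\le C(\sqrt{nd}+n)$$
except with probability $2e^{-4n}$. A union bound over a $1/4$-net of size at most $9^n$ gives $\|\mathbf X\mathbf X^\top-({\rm Tr}\,\mathbf\Sigma)\mathbf I_n\|\le2C(\sqrt{nd}+n)$ with probability tending to one. For large $M$, this implies $\|\mathbf W\|\le1$ in both settings.

Fix $i\ne j$ and let $A=[n]\setminus\{i,j\}$. Let $\mathbf Y$ consist of the rows of $\mathbf X$ in $A$, and write $R=R^{[n]}$. The $\{i,j\}$ block of $R$ is the inverse of the Schur complement
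$$\mathcal S=\Big(1+u^2+\frac{2ua_n}{\beta_n}\Big)\mathbf I_2-\big[\mathbf x_l^\top\mathbf B(u)\mathbf x_{l'}\big]_{l,l'\in\{i,j\}},\qquad\mathbf B(u)=\frac{2u}{\beta_n}\mathbf I_d+\frac{4u^2}{\beta_n^2}\mathbf Y^\top R^A\mathbf Y.$$

In both settings, $\beta_n\gtrsim\sqrt{nd}\gtrsim n$ and $a_n\lesssim\beta_n^2/n$. On the event $\|\mathbf W_A\|\le1$ we therefore have $\|\mathbf Y\|^2\le a_n+\beta_n\lesssim\beta_n^2/n$. The coefficients of $\mathbf B(u)$ then satisfy
$$\|\mathbf B_q\|\le Cq/n,\qquad\|\mathbf B_q\|_F\le Cq/\sqrt n.$$
For $q=1$ this is direct. For $q\ge2$ it follows from $\|\mathsf U_{q-2}(\mathbf W_A)\|\le q$ and ${\rm rank}(\mathbf B_q)\le n$.

Condition on $\mathbf Y$, which determines this event. Both $\mathbf x_i^\top\mathbf B_q\mathbf x_j$ and $\mathbf x_i^\top\mathbf B_q\mathbf x_i-\mathbf x_j^\top\mathbf B_q\mathbf x_j$ are centered quadratic forms in $(\mathbf z_i,\mathbf z_j)$. By Lemma 6, each has absolute value at most $Cq\sqrt{\log n/n}$ except with probability $2n^{-4}$. Take a union bound over $i$, $j$ and $q\le n$. Outside an event of probability $O(1/n)$, the inequality $\|\mathbf W\|\le1$ then implies
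$$\|\mathcal S_{ij}\|_p\vee\|\mathcal S_{ii}-\mathcal S_{jj}\|_p\le Cp^2\sqrt{\log n/n}\quad\text{for all }i\ne j,\ p\le n.$$

When $\|\mathbf W\|\le1$, every entry of $R$ has $\|\cdot\|_p\le\sum_{q\le p}(q+1)\le3p^2$. Hence $1/\det\mathcal S=R_{ii}R_{jj}-R_{ij}^2$ has $\|\cdot\|_p\le18p^4$. Since
$$R_{ij}=-\frac{\mathcal S_{ij}}{\det\mathcal S},\qquad R_{ii}-R_{jj}=\frac{\mathcal S_{jj}-\mathcal S_{ii}}{\det\mathcal S},$$
both series have $\|\cdot\|_p\le\tau$ once $C_0$ is large.

Finally, let $\mathbf w$ be column $i$ of $\mathbf W$ without its diagonal entry, so that $\|\mathbf w\|\le1$. Then
$$1/R_{ii}=1+u^2-2uW_{ii}-4u^2\mathbf w^\top R^{[n]-i}\mathbf w,$$
which gives $\|1/R_{ii}\|_p\le4+2p(p-1)\le b$.

For $\mathbf W_\circ$ we have $\|\mathbf W_\circ\|\le\|\mathbf W\|$. The same argument applies with $\mathcal S_{ij}=0$ and with only the first term of $\mathbf B(u)$. ∎

*Proof of Theorem 3.* (i) Work on the event of Lemma 5 and condition on $\mathbf X$. While $A=[n]$, each step deletes with probability at most $n^{-5}$. Thus $\mathbb P(A_*\ne[n])\le n^{-2}$, and $V_t$ is within $1$ of
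$$\ell_t([n])=\min\{k,|t-m_p|/\Delta\}.$$
By (A.3), $\widehat P(t)\le e^{5\gamma}e^{-\gamma\ell_t([n])}/Z$, where $Z=\sum_{t\in\mathcal G}e^{-\gamma\ell_t([n])}$.

We have $|m_p|\le n$ and $\Delta/\gamma\le p\eta k\le n$. At least $\lfloor1/\gamma\rfloor$ grid points therefore lie within $\Delta/\gamma$ of $m_p$, so $Z\ge1/(2e\gamma)$. Using $e^{-\gamma k}\le n^{-5}$, we get
$$\mathbb E|\tilde m_p-m_p|\le C\gamma\Big\{\sum_{t\in\Delta\mathbb Z}|t-m_p|e^{-\gamma|t-m_p|/\Delta}+2n|\mathcal G|n^{-5}\Big\}\le\frac{C\Delta}\gamma\le Cp^{11}\rho_n.$$

(ii) The $c_p(g)$ are the cosine coefficients of the periodic function $\theta\mapsto g(M(1+\cos\theta)/2)$. Integration by parts gives $|c_p(g)|\le Cp^{-r}$ on the unit ball of $C^r$. On the event of Lemma 5 all eigenvalues lie in $[0,M]$, so the supremum is at most
$$C\sum_{p\le J}p^{-r}|\tilde m_p-m_p|+Cn\sum_{p>J}p^{-r}.$$
The first term is $O_p(\rho_n)$ by (i), since $r\ge13$. For large $n$ we have $J\ge n^{\delta/11}$. The second term is therefore at most $CnJ^{1-r}\le Cn^{-6/11}=O(\rho_n)$.

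(iii) Now $|c_p(g)|\le Cp^{-2}$. By (i),
$$K\{L^{\rm dp}(g)-L(g^{[J]})\}=O_p(J^{10}\rho_n)=O_p(\log^{-2}n).$$
Let $f=g-g^{[J]}$. By Cauchy–Schwarz and Parseval's identity in the variable $\theta$,
$$\int_0^M|f'|\le C\Big\{\sum_{p>J}p^2c_p(g)^2\Big\}^{1/2}\le CJ^{-1/2}.$$
Integration by parts and (3.5) give $K\{L(f)-\int f\,{\rm d}G_n\}=O_p(n^\xi J^{-1/2})$. This is $o_p(1)$ for $\xi<\delta/22$, and the two estimates together prove the claim. ∎

*Proof of Theorem 4.* Here $\rho_n\to0$, so Theorem 3(ii) gives $K\{L^{\rm dp}(g)-L(g)\}=o_p(1)$ for every $C^\infty$ function $g$. Slutsky's lemma proves (ii), and Lemma 2 then gives (i). ∎

### A.4 Proofs of Theorems 5 and 6

**Step 1: the privacy error.** Sections A.1 and A.2 do not depend on $a_n$ or $\beta_n$, and the proof of (3.4) uses the distribution of the data only through Lemma 5. These results therefore hold in both settings, for $\mathbf W$ and for $\mathbf W_\circ$.

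If $\varepsilon\sqrt n/\log^{5/2}n\to\infty$, then $J\ge2$ eventually and $\rho_n\to0$. In both settings $\beta_n/n\asymp\sqrt{y_n}$, and $|{\rm Tr}\,\mathbf W|\le n$ with probability tending to one. By (3.6),
$$\tilde\omega-{\rm Tr}\,\mathbf S=o_p(\sqrt{y_n}),\qquad\tilde v-\hat v=o_p(y_n),\qquad\widetilde Q-Q=o_p(y_n).$$

**Step 2: comparison with the null.** A superscript $0$ marks a statistic computed from the $\mathbf z_i$. Let $\mathbf N_i=\mathbf z_i\mathbf z_i^\top-\mathbf I_d$ and $\boldsymbol\xi_i={\rm vec}(\mathbf N_i)$. Independence of the coordinates gives ${\rm Var}\{{\rm Tr}(\mathbf A\mathbf N_i)\}\le C\|\mathbf A\|_F^2$ for every $\mathbf A$. Equivalently, ${\rm Cov}(\boldsymbol\xi_i)\preceq C\mathbf I$.

Since $\|\mathbf x_i\|^2=\|\mathbf z_i\|^2+{\rm Tr}\,\mathbf E+{\rm Tr}(\mathbf E\mathbf N_i)$, we have
$${\rm Tr}\,\mathbf S={\rm Tr}\,\mathbf S^0+{\rm Tr}\,\mathbf E+O_p\Big(\frac{\|\mathbf E\|_F}{\sqrt n}\Big),\qquad\sqrt{\hat v}=\sqrt{\hat v^0}+O_p\Big(\frac{\|\mathbf E\|_F}{\sqrt n}\Big).\tag{A.4}$$
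The second relation follows from the triangle inequality for the empirical standard deviation.

The statistic $Q$ is the average of ${\rm Tr}\{(\mathbf x_i\mathbf x_i^\top-\mathbf I)(\mathbf x_j\mathbf x_j^\top-\mathbf I)\}$ over $i\ne j$. Substituting $\mathbf x_i\mathbf x_i^\top-\mathbf I=\mathbf\Sigma^{1/2}\mathbf N_i\mathbf\Sigma^{1/2}+\mathbf E$ gives
$$Q-Q^0-\|\mathbf E\|_F^2=\frac2n\sum_i{\rm Tr}(\mathbf\Sigma\mathbf E\mathbf N_i)+\frac2{n(n-1)}\sum_{i<j}\boldsymbol\xi_i^\top(\mathbf\Sigma\otimes\mathbf\Sigma-\mathbf I)\boldsymbol\xi_j.$$
The terms in each sum are centered and uncorrelated. Also $\|\mathbf\Sigma\otimes\mathbf\Sigma-\mathbf I\|_F=\|\mathbf E\otimes\mathbf\Sigma+\mathbf I\otimes\mathbf E\|_F\le C\sqrt d\,\|\mathbf E\|_F$. The two parts thus have variances at most $C\|\mathbf E\|_F^2/n$ and $Cd\|\mathbf E\|_F^2/n^2$, so
$$Q=Q^0+\|\mathbf E\|_F^2+O_p\big(\|\mathbf E\|_F\sqrt{y_n/n}\big).\tag{A.5}$$

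**Step 3: the null limit under Assumption 1.** The variables $(\|\mathbf z_i\|^2-d)/\sqrt d$ have variance $\nu_4-1$ and bounded fourth moments. Hence $\hat v^0\to y(\nu_4-1)$ in probability.

By Lemma 2, ${\rm Tr}\,\mathbf S^0-d$ and ${\rm Tr}\{(\mathbf S^0)^2\}-d(1+y_n)$ are $O_p(1)$. With $f(x)=x^2-2(1+y)x$, it follows that
$$\begin{aligned}Q^0&=\frac n{n-1}\Big[{\rm Tr}\{(\mathbf S^0)^2\}-\frac{({\rm Tr}\,\mathbf S^0)^2}n-\hat v^0\Big]-2{\rm Tr}\,\mathbf S^0+d\\&=K\{L^0(f)-\mu_0(f)\}-y(\nu_4-2)+o_p(1).\end{aligned}$$
Among the indices $j\ge1$, the only nonzero coefficient of $f$ is $\hat f(2)=y$. For $g(x)=x$, the only one is $\hat g(1)=\sqrt y$. Lemma 2 therefore gives
$$({\rm Tr}\,\mathbf S^0-d,\ Q^0)^\top\xrightarrow{D}\mathcal N_2\big(\mathbf 0,\ {\rm diag}\{y(\nu_4-1),\,4y^2\}\big).$$

**Step 4: conclusion.** Steps 1–3 give the limit in Theorem 5. For consistency, pass to subsequences. If $\|\mathbf E\|_F\to\infty$, then $T_2^{\rm dp}\to\infty$ in probability by (A.5). If $\|\mathbf E\|_F$ is bounded and $|{\rm Tr}\,\mathbf E|\to\infty$, then $|T_1^{\rm dp}|\to\infty$ in probability by (A.4).

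For Gaussian data, $Q^0/(2y_n)\xrightarrow{D}\mathcal N(0,1)$ whenever $n,d\to\infty$ (Cai and Ma, 2013, Proposition 2). Together with Step 1 and (A.5), this proves Theorem 6. ∎

### A.5 Proof of Theorem 7

Put $\vartheta=4\kappa^2/n\in[4/n,1/4]$. Let $B_+$ and $B_-$ be the sets of vectors whose squared norm lies above the upper $\vartheta$-quantile of $\chi_d^2$ and below its lower $\vartheta$-quantile, respectively.

There is an absolute constant $c_1>0$ such that $1-\Phi(c_1\sqrt{\log(1/\vartheta)})\ge3\vartheta/2$ for all $\vartheta\le1/4$. By Lemma 8, for large $n$, the values of $\|\mathbf x\|^2/n$ on $B_+$ exceed those on $B_-$ by at least
$$a=2c\sqrt{\log(1/\vartheta)/n},\qquad c=c(y)>0.$$

Generate the sample as follows. Mark each index independently with probability $2\vartheta$, and draw the unmarked rows from $\mathcal N(\mathbf 0,\mathbf I_d)$ conditioned to avoid $B_+\cup B_-$. For each marked index, draw one candidate conditioned on $B_+$ and one conditioned on $B_-$. Order the $N$ marked indices uniformly at random. Let $\mathbf X^{(l)}$ use the $B_+$ candidates for the first $l$ of them and the $B_-$ candidates for the others. If $l\sim{\rm Bin}(N,1/2)$, then $\mathbf X^{(l)}$ has the null law.

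Condition on everything except $l$. Let $f_l$ be the probability that $\mathcal M$ errs by at least $a\kappa/2$ on $\mathbf X^{(l)}$. The datasets $\mathbf X^{(l)}$ and $\mathbf X^{(l+\kappa)}$ differ in $\kappa$ rows, and their values of ${\rm Tr}\,\mathbf S$ differ by at least $a\kappa$. Lemma 1 gives $1-f_l\le e^{\kappa\varepsilon}f_{l+\kappa}$, and hence $f_l+f_{l+\kappa}\ge e^{-1-\varepsilon}$.

Let $b_l$ be the ${\rm Bin}(N,1/2)$ probabilities. By unimodality, a unit shift changes this law by $\max_lb_l\le N^{-1/2}$ in total variation. Therefore
$$2\sum_lb_lf_l\ge e^{-1-\varepsilon}\sum_l\min\{b_l,b_{l+\kappa}\}\ge e^{-1-\varepsilon}\Big(1-\frac\kappa{\sqrt N}\Big).$$
The conditional error probability is thus at least $e^{-1-\varepsilon}/4$ when $N\ge4\kappa^2$. Since $\mathbb EN=8\kappa^2\ge{\rm Var}(N)$, Chebyshev's inequality shows that this event has probability at least $1/2$. ∎

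### A.6 Proof of Theorem 8

**Step 1: the effect of deleting a set of rows.** Let $G(\mathbf X)={\rm Tr}\,g(\mathbf X^\top\mathbf X/n)-(d-K)g(0)$, so that $G(\mathbf X)=KL(g)$. Its gradient is $2n^{-1}\mathbf Xg'(\mathbf X^\top\mathbf X/n)$. This is the upper right block of
$$\frac2{\sqrt n}\,f\left(\frac1{\sqrt n}\begin{pmatrix}\mathbf 0&\mathbf X\\\mathbf X^\top&\mathbf 0\end{pmatrix}\right),\qquad f(t)=tg'(t^2).$$
The function $f$ is Lipschitz, so by Lemma 9, $\nabla G$ is $(C/n)$-Lipschitz in Frobenius norm.

Let $\mathbf X_A$ be $\mathbf X$ with the rows outside $A$ set to zero. The gradient of $\mathbf X\mapsto G(\mathbf X_A)$ is $\nabla G(\mathbf X_A)$. Hence the gradient of $G(\mathbf X_{B^c})-G(\mathbf X)$ has norm at most $C\|\mathbf X_B\|_F/n$.

Let $\bar{\mathbf X}$ be obtained by projecting each row onto the ball of radius $2\sqrt d$. This is a $1$-Lipschitz map onto a convex set, and $\bar{\mathbf X}=\mathbf X$ with probability tending to one. Put
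$$F(A)=G(\bar{\mathbf X}_A)-\mathbb EG(\bar{\mathbf X}_A),\qquad\delta_B=F(B^c)-F([n]).$$
Expectations are under the Gaussian null and do not depend on the observed data. Each $\delta_B$ is a centered, $C\sqrt{|B|/n}$-Lipschitz function of $\mathbf X$.

There are at most $(en/j)^j$ sets of size $j$. By Lemma 7, for a large constant $C_1$, the bounds
$$|\delta_B|\le C_1|B|\sqrt{\log(en/|B|)/n}\quad\text{for all }B\ne\emptyset$$
fail with probability at most $2\sum_{j=1}^n(en/j)^{-j}\to0$. Set $k_0=\min\{n,\lceil\varepsilon^{-2}\rceil\}$ and $\Lambda=4C_1\sqrt{\log(en/k_0)/n}$. Since $j\sqrt{\log(en/j)}$ increases on $[1,n]$, these bounds imply
$$|\delta_B|\le\Lambda(|B|+k_0)/4\quad\text{for all }B.\tag{A.6}$$

**Step 2: a statistic of small sensitivity.** We use a discrete analogue of the double envelope of Lasry and Lions (1986):
$$F^-(A)=\min_{B\subseteq A}\{F(A\setminus B)+\Lambda|B|\},\qquad F^*(A)=\max_{B\subseteq A}\{F^-(A\setminus B)-\Lambda|B|\}.$$
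For $l\in A$, restricting to sets $B\ni l$ shows that
$$F^-(A)\le F^-(A-l)+\Lambda,\qquad F^*(A)\ge F^*(A-l)-\Lambda.$$
Let $B$ attain $F^*(A)$. If $l\in B$, then $F^*(A)\le F^*(A-l)-\Lambda$. If $l\notin B$, the first inequality, applied to $A\setminus B$, gives $F^*(A)\le F^*(A-l)+\Lambda$. Since $F^*([n]-l)$ does not depend on row $l$, the statistic $F^*([n])$ has sensitivity at most $2\Lambda$.

**Step 3: its error.** By definition,
$$F^*([n])-F([n])=\max_B\min_{B'\subseteq B^c}\{\delta_{B\cup B'}+\Lambda|B'|-\Lambda|B|\}.$$
Assume (A.6). Comparison with $B'=\emptyset$ shows that an inner minimizer has $|B'|\le\frac23(|B|+k_0)$. The inner minimum is at least $-\Lambda k_0/4$ for $B=\emptyset$, and it is always at most $\Lambda(k_0-3|B|)/4$. An outer maximizer therefore has $|B|\le k_0$.

Let $\Omega$ be the same max–min restricted to $|B|\le k_0$ and $|B'|\le2k_0$. Under (A.6), it equals $F^*([n])-F([n])$. It is $C\sqrt{k_0/n}$-Lipschitz on all of $\mathbb R^{n\times d}$, so $\Omega-\mathbb E\Omega=O_p(\sqrt{k_0/n})$ by Lemma 7.

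Release $F^*([n])+\mathbb EG(\bar{\mathbf X})-\mathbb E\Omega$ plus Laplace noise of scale $2\Lambda/\varepsilon$. This is $\varepsilon$-DP, and its error is $O_p(\sqrt{k_0/n}+\Lambda/\varepsilon)$. That is the stated rate, and it tends to zero when $\varepsilon\sqrt n\to\infty$.

**Step 4: necessity.** Suppose that $\mathcal M-KL(g)=o_p(1)$ while $n\varepsilon^2$ is bounded along a subsequence. Choose $t_n$ so that $KL(g)-t_n$ has a centered nondegenerate Gaussian limit, and let $\varphi(\mathbf X)=\mathbb P(\mathcal M>t_n\mid\mathbf X)$. Then $\mathbb E|\varphi-\mathbf 1_{\{KL(g)>t_n\}}|\to0$. Hence ${\rm Var}(\varphi)\to1/4$ and $\mathbb E\min\{\varphi,1-\varphi\}^2\to0$.

Privacy gives $|\varphi(\tilde{\mathbf X})-\varphi(\mathbf X)|\le(e^\varepsilon-1)\min\{\varphi(\mathbf X),1-\varphi(\mathbf X)\}$ for neighbors. By the Efron–Stein inequality,
$${\rm Var}(\varphi)\le\frac n2(e^\varepsilon-1)^2\,\mathbb E\min\{\varphi,1-\varphi\}^2\to0$$
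along the subsequence, which is a contradiction. ∎

## B Technical lemmas

**Lemma 6** (Hanson–Wright inequality; Rudelson and Vershynin, 2013). *Let $\mathbf z$ have independent centered coordinates with sub-Gaussian parameter $\sigma$. There is $c=c(\sigma)>0$ such that, for every square matrix $\mathbf A$ and every $t>0$,*
$$\mathbb P(|\mathbf z^\top\mathbf A\mathbf z-\mathbb E\mathbf z^\top\mathbf A\mathbf z|>t)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|\mathbf A\|_F^2},\frac t{\|\mathbf A\|}\Big\}\Big).$$

**Lemma 7** (Gaussian concentration and the Efron–Stein inequality; Boucheron et al., 2013). *An $a$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/(2a^2)}$. If $\mathbf X$ has independent rows and $\mathbf X^{[i]}$ is obtained by resampling row $i$, then every square-integrable $\varphi$ satisfies*
$${\rm Var}\,\varphi(\mathbf X)\le\frac12\sum_i\mathbb E\{\varphi(\mathbf X)-\varphi(\mathbf X^{[i]})\}^2.$$

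**Lemma 8** (Cramér's moderate deviations; Petrov, 1975, Chapter VIII). *Let $\xi_d=(\chi_d^2-d)/\sqrt{2d}$. As $d\to\infty$, $\mathbb P(\pm\xi_d>t)/\{1-\Phi(t)\}\to1$ uniformly for $0\le t\le d^{1/7}$.*

**Lemma 9** (Lipschitz functions of matrices). *If $f$ is $a$-Lipschitz and $\mathbf A,\mathbf B$ are symmetric, then $\|f(\mathbf A)-f(\mathbf B)\|_F\le a\|\mathbf A-\mathbf B\|_F$.*

*Proof.* This is classical. Let $(\alpha_i,\mathbf u_i)$ and $(\alpha'_j,\mathbf v_j)$ be orthonormal eigenpairs of $\mathbf A$ and $\mathbf B$. Then
$$\|f(\mathbf A)-f(\mathbf B)\|_F^2=\sum_{i,j}\{f(\alpha_i)-f(\alpha'_j)\}^2(\mathbf u_i^\top\mathbf v_j)^2\le a^2\sum_{i,j}(\alpha_i-\alpha'_j)^2(\mathbf u_i^\top\mathbf v_j)^2=a^2\|\mathbf A-\mathbf B\|_F^2.$$
∎
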